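\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Pri}{\mathfrak{P}}
\newcommand{\Mar}{\mathfrak{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\qv}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Diffusion Posterior Sampling in the Worst Case:\\ A Martingale Analysis of Bias and Reweighting}
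\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion Posterior Sampling (DPS) steers a pretrained diffusion model by evaluating a reward at the Tweedie mean. Porteous et al.\ wrote the density ratio between the posterior and the DPS output as a Feynman--Kac expectation, leaving open how large it can be. First, we extend their formula to every prior with a second moment and prove a converse, which identifies the worst case over priors of every $\phi$-divergence with the value of an optimization problem over martingales. Suppose a linear measurement has noise precision $\alpha$ and a signal of radius $r$. Then the Kullback--Leibler bias, averaged over the measurement, is at most $\frac5{12}\alpha^2r^4$ plus an initialization error, in every dimension. The constant $\frac5{12}$ is optimal already in the plane, and Gaussian priors attain the order $\alpha^2$. For moment-matched guidance we prove a bound logarithmic in $\alpha$.

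Second, we study strong rewards. For rewards of rank one we find the exact threshold at which the importance weights that correct DPS cease to have uniformly bounded variance. For smooth priors and small noise, we show that DPS doubles the precision of the measurement.
\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} represents a distribution $\rho_*$ through its denoisers at all noise levels. Once trained, these denoisers can serve as a prior in many different inference problems.

In such a problem one wants samples from $\mu\propto e^{R}\rho_*$, where $R$ is a log-likelihood or a reward. This is computationally hard in general \cite{gupta,moitra}. The standard heuristic, \emph{Diffusion Posterior Sampling} (DPS) \cite{chung}, adds to the denoising drift the gradient of $R$ composed with the denoiser. Its output law $\nu$ differs from $\mu$ even when the denoisers are exact. The main theorem of Porteous, Parulekar, Motsch, Shakkottai and Delgadino \cite[Theorem~1]{source} represents the weight $\omega=d\mu/d\nu$ as an expectation over diffusion paths, and concludes that reweighting by $\omega$ removes the bias.

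That representation involves the Jacobian of the denoiser along an entire path, and for a general prior this Jacobian has no useful pointwise bound. Two questions therefore remain. \emph{How large} can the bias be? And \emph{when} does reweighting correct it at a controlled cost? The quantitative results we know of treat special priors, or bound the bias by a guidance error that must be estimated separately (Section~\ref{sec:background}).

\textbf{Contributions.} We use the fact that the Tweedie mean is a martingale, and that the Jacobian enters the bias only through its quadratic variation. All results concern continuous time and exact scores, as does \cite[Theorem~1]{source}.

\textbf{(i) The exact worst case of the DPS bias.} Theorem~\ref{thm:range} proves the bias formula without smoothness or growth assumptions. It also shows that \emph{every} bounded continuous martingale is realized, in the limit, by priors with a single unobserved direction. This determines the worst case of every $\phi$-divergence. Theorem~\ref{thm:sharp} deduces dimension-free bounds with optimal constants for linear inverse problems, and the exact worst case over Gaussian priors for one measurement.

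\textbf{(ii) A provable reduction of the bias.} Theorem~\ref{thm:mm} shows that, for each prior, moment-matched guidance \cite{finzi,boys} minimizes the path divergence among all rules affine in the measurement. Its bias grows at most logarithmically in the noise precision, against quadratically for DPS.

\textbf{(iii) Behavior at low temperature.} Theorem~\ref{thm:weights} bounds the moments of $\omega$, and in rank one decides exactly which of them are bounded uniformly in the prior. Theorem~\ref{thm:double} identifies the law of the DPS residual as the noise vanishes, correcting an approximation in \cite{source}.

\section{Background and Related Work}\label{sec:background}

\textbf{Diffusion Models.} The prior $\rho_*$ is any probability measure on $\R^d$ with a finite second moment. Let $dX_s=-X_s\,ds+\sqrt2\,dB_s$ with $X_0=X\sim\rho_*$. We write $\rho_s$ for the density of $X_s$, $\gamma$ for the standard Gaussian density, $\hat x_s(x)=\E[X\mid X_s=x]$ for the Tweedie mean, and $J_s=\nabla\hat x_s$.

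\textbf{Posterior Sampling.} Rewards have the form $R(x)=f(Ax)$, with $A\in\R^{k\times d}$, $f\in C^2(\R^k)$ and $Z=\int e^R\,d\rho_*<\infty$. The choice $A=I$ allows any $C^2$ reward. Put
\[
\mu=e^R\rho_*/Z,\qquad H_f=\nabla^2f+\nabla f\,\nabla f^\top .
\]
With horizon $T$, DPS outputs the endpoint of
\begin{equation}\label{eq:dps}
dY_t=\big(Y_t+2\nabla\log\rho_{T-t}(Y_t)+2\nabla(R\circ\hat x_{T-t})(Y_t)\big)dt+\sqrt2\,dB_t,\qquad Y_0\sim\gamma .
\end{equation}
Let $Z_s=\int e^{R\circ\hat x_s}\rho_s$. The forward formula of \cite[Theorem~1]{source}, derived there from a parabolic equation for a ratio of densities, is
\begin{equation}\label{eq:source}
\begin{gathered}
\frac1{\omega(x)}=\E\Big[\frac{Z_T\,\gamma(X_T)}{e^{R(\hat x_T(X_T))}\rho_T(X_T)}\exp\Big(\int_0^Tc(s,X_s)\,ds\Big)\Bigm|X_0=x\Big],\\
c=-\tr\big(J_sA^\top H_f(A\hat x_s)AJ_s\big)-\tfrac{d}{ds}\log Z_s .
\end{gathered}
\end{equation}
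Scope Crafts et al.\ \cite{crafts} give path weights for general controls and bound the sampling error by the control error. Williams et al.\ \cite{williams} bound the DPS guidance error along a designed schedule, under an overlap assumption. Meng \cite{meng} relates the energy of the exact guidance to the information in the measurement. Over-concentration is computed for Gaussian priors in \cite[Example~7.4]{buchanan} and, for a related plug-in flow, in \cite{boffi}; further failure modes are studied in \cite{burns}. Boys et al.\ \cite{boys} analyze moment-matched guidance for Gaussian priors and their perturbations. We know of no earlier matching upper and lower bounds for DPS over general priors.

\textbf{Stochastic Localization.} Let $m(\tau,\theta)$ and $\Sigma(\tau,\theta)=\nabla_\theta m$ be the mean and covariance of the probability measure proportional to $e^{\theta\cdot x-\tau|x|^2/2}\rho_*(dx)$. Set $\tau_0=1/(e^{2T}-1)$. Let $P$ be the law of $\theta_\tau=\tau X+B_\tau$, $\tau\ge\tau_0$, with natural filtration $(\cF_\tau)$, and note that $X=\lim\theta_\tau/\tau$ is a function of the path. The following facts are standard \cite{eldan13,montanari}. Under $P$, the process $W_\tau=\theta_\tau-\theta_{\tau_0}-\int_{\tau_0}^\tau m$ is a Brownian motion, $m$ and $\Sigma$ are the conditional mean and covariance of $X$ given $\cF_\tau$, and
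\begin{equation}\label{eq:sl}
dm=\Sigma\,dW,\qquad m\to X\quad\text{a.s.\ and in }L^2 .
\end{equation}
Moreover, $P$ is the law of the noising process in the coordinates
\begin{equation}\label{eq:coords}
\tau=1/(e^{2s}-1),\qquad \theta=x/(2\sinh s),
\end{equation}
in which $\hat x_s(x)=m(\tau,\theta)$.

Eldan \cite{eldan16} used \eqref{eq:sl} as a Skorokhod embedding, and Eldan, Mikulincer and Zhai \cite{emz} used fluctuations of the quadratic variation to measure distance from a Gaussian. Campbell and Engelund \cite{campbell} realize martingale diffusions as binary posteriors by designing the observation process. In our converse the observation process is fixed and only the prior is chosen.

\section{The Bias of DPS via the Tweedie Martingale}\label{sec:bias}

In the coordinates \eqref{eq:coords}, with $s=T-t$, equation \eqref{eq:dps} becomes
\begin{equation}\label{eq:guided}
d\theta_\tau=(m+u)(\tau,\theta_\tau)\,d\tau+dB_\tau,\qquad \theta_{\tau_0}\sim\Nc\big(0,\tau_0(1+\tau_0)I\big),
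\end{equation}
with guidance $u=\Sigma A^\top\nabla f(Am)$ and output $\lim\theta_\tau/\tau$ (Appendix~\ref{app:girsanov}). The initial law has density $b=\gamma(X_T)/\rho_T(X_T)$ with respect to that of $P$. If $\int e^{\theta\cdot x}\,d\rho_*<\infty$ for all $\theta$, we also allow $T=\infty$, meaning $\tau_0=0$, $\theta_0=0$ and $b=1$.

Call a run \emph{regular} if it does not explode and $\int|u|^2d\tau<\infty$. Let $Q$ be the law of \eqref{eq:guided} restricted to regular runs, and let $\nu$ be the corresponding law of the output. In full generality these measures may have mass less than one. We always write $\KL(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu$, so our upper bounds on it hold whatever the sampler returns on other runs.

\begin{lemma}\label{lem:girsanov}
Let $u$ be Borel and locally bounded, with $\int|u|^2d\tau<\infty$ $P$-almost surely. Then
\[
\frac{dQ}{dP}=b\,\exp\Big(\int u\cdot dW-\frac12\int|u|^2d\tau\Big).
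\]
\end{lemma}

\textbf{The Tweedie Martingale.} Under $P$, define
\[
M_\tau=A\,m(\tau,\theta_\tau),\qquad V_\tau=A\Sigma(\tau,\theta_\tau)A^\top,\qquad K=\qv M_\infty=2\int_0^TAJ_s(X_s)^2A^\top ds .
\]
For any process, the subscripts $0$ and $\infty$ denote its initial and final values, and brackets start from zero. For a convergent continuous martingale $N$ in $\R^k$, put $U=\int\nabla f(N)\cdot dN$ and
\[
\cE_f(N)=e^{U_\infty-\frac12\qv U_\infty},\qquad \cL_f(N)=\frac{e^{f(N_\infty)}}{\E e^{f(N_\infty)}} .
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
\log\cE_f(N)=f(N_\infty)-f(N_0)-\Gamma_f(N),\qquad \Gamma_f(N)=\frac12\int\tr\big(H_f(N)\,d\qv N\big).
\end{equation}
The posterior path law is $P^*=\cL_f(M)P$, and its output has law $\mu$.

For a compact convex set $D\subset\R^k$, let $\Pri(D)$ be the set of compactly supported priors with $AX\in D$ almost surely. Let $\Mar(D)$ be the class of $D$-valued continuous martingales with a deterministic initial value, on any filtered probability space.

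\begin{theorem}[The range of the bias]\label{thm:range}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \textbf{Every prior.} For every prior and horizon, $\mu=\omega\nu$, where
\begin{equation}\label{eq:formula}
\frac{d\nu}{d\rho_*}(X)=\E_P\big[b\,\cE_f(M)\mid X\big],\qquad \frac1{\omega(X)}=\E_P\big[b\,Z\,e^{-f(M_0)-\Gamma_f(M)}\mid X\big].
\end{equation}
If $AX$ is bounded, almost every run is regular.
\end{enumerate}
Now let $T=\infty$ and fix any $A$ with $\rank A=k<d$.
\begin{enumerate}
\item[\textup{(ii)}] \textbf{Every martingale.} For each $N\in\Mar(D)$ there are finitely valued functions $X^\epsilon\in\R^d$ of the path of $N$, with $AX^\epsilon\in D$ and $|AX^\epsilon-N_\infty|\le\epsilon$, that have the following property. For every $f\in C^2(\R^k)$, the DPS output $\nu^\epsilon$ for the prior $\rho^\epsilon=\mathrm{Law}(X^\epsilon)$ satisfies
\[
\frac{d\nu^\epsilon}{d\rho^\epsilon}(X^\epsilon)\longrightarrow\cE_f(N)\quad\text{in $L^1$ as }\epsilon\to0 .
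\]
\item[\textup{(iii)}] \textbf{The worst case.} For every convex $\phi:(0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:worst}
\sup_{\rho_*\in\Pri(D)}\int\phi(\omega)\,d\nu=\sup_{N\in\Mar(D)}\E\Big[\cE_f(N)\,\phi\Big(\frac{\cL_f(N)}{\cE_f(N)}\Big)\Big].
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:range}.

\paragraph{Discussion of Theorem~\ref{thm:range}.}
Whenever the terms of \eqref{eq:source} are defined, $\int_0^Tc\,ds=-\Gamma_f(M)+\log(Z/Z_T)$, so \eqref{eq:formula} is \eqref{eq:source}. The backward formula of \cite{source} is the equivalent statement $\omega(X)=\E_Q[dP^*/dQ\mid X]$. Part~(i) thus contains \cite[Theorem~1]{source}. Its proof is a change of measure of the kind used in \cite{crafts}.

The main new ingredient is (ii). The conditional expectation in \eqref{eq:formula} averages the path weight, and one might hope that it makes the output much less biased than the path. In the worst case it gives no gain. One unobserved coordinate can store the entire path of $N$ in its digits, and denoising reads these digits in order.

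\textbf{Linear Inverse Problems.} Let $y=AX+\alpha^{-1/2}\xi$, with $\xi\sim\Nc(0,I_k)$ independent of everything else, and let $f_y(z)=-\frac\alpha2|z-y|^2$. The average bias and the initialization error are
\[
\cB(\rho_*)=\E_y\,\KL(\mu_y\|\nu_y),\qquad
\varepsilon_T=\tfrac12e^{-2T}\E|X|^2-\tfrac d2\big(e^{-2T}+\log(1-e^{-2T})\big).
\]
For $T=\infty$, both $\varepsilon_T$ and $\KL(\rho_T\|\gamma)$ are zero. We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{theorem}[The size of the bias]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \textbf{Upper bounds.} For all $d,k,A,\alpha,T$ and every prior with $\E|AX|^4<\infty$,
\begin{equation}\label{eq:main}
\cB\le\KL(\rho_T\|\gamma)+I(X;y)-\frac\alpha2\E\tr K+\frac{\alpha^2}4\E\|K\|_F^2\le\varepsilon_T+\frac{\alpha^2}4\E\|K\|_F^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:constants}
\cB\le\varepsilon_T+\frac{5+2\sqrt6}{12}\,\alpha^2\,\E|AX-\E AX|^4,\qquad\text{and}\qquad \cB\le\varepsilon_T+\frac5{12}\,\alpha^2r^4
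\end{equation}
if in addition $AX$ lies in a ball of radius $r$.
\item[\textup{(ii)}] \textbf{Optimality.} Let $T=\infty$ and fix any $A$ with $\rank A=k<d$. Neither constant in \eqref{eq:constants} can be lowered. If $D$ is a ball of radius $r$, then for every $\beta=\alpha r^2>0$,
\[
\max\Big\{\frac{\beta^2}6,\ \frac{5\beta^2}{12}-\frac\beta2\Big\}\le\sup_{\rho_*\in\Pri(D)}\cB(\rho_*)\le\frac{5\beta^2}{12}.
\]
\item[\textup{(iii)}] \textbf{Gaussian priors.} Let $T=\infty$ and $k=1$. The supremum of $\cB$ over all $d$, all $A$ and all Gaussian priors with $\alpha\Var(AX)=\beta$ equals
\[
\tfrac12\log(1+\beta)-\tfrac12\beta+\tfrac14\beta^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In the scalar case, the moment inequality behind the first constant is a classical sharp inequality for stopped Brownian motion \cite{davis}. Theorem~\ref{thm:range} transfers its sharpness to DPS.

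\paragraph{Discussion of Theorem~\ref{thm:sharp}.}
A sampler that ignores $y$ and returns a prior sample has average bias $I(X;y)\le\frac k2\log(1+\beta/k)$, which is of first order in $\alpha$ for weak measurements. DPS removes this first-order term for every prior. For strong measurements it can be far worse than ignoring the data, and by (iii) this does not require several modes. The priors in the lower bounds depend on $\alpha$ and have many widely separated scales. A fixed smooth prior is considered in Theorem~\ref{thm:double}.

\begin{remark}
The lower bounds persist for large finite horizons. For each prior used in them, $b\,\cE_f(M)$ has mean one and converges in probability, as $T\to\infty$, to its value at $T=\infty$. It therefore converges in $L^1$, and Fatou's lemma applies to the divergences.
\end{remark}

\section{Bias Reduction}\label{sec:reduction}

The authors of \cite{source} pose the problem of designing computable guidance with small bias. For linear inverse problems we solve a version of it within a natural class. Put $\Xi=V+\alpha^{-1}I$. An \emph{affine rule} is a guidance
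\[
u_y=g+G(y-Am),\qquad \E_P\int\big(|g|^2+\tr(G\Xi G^\top)\big)d\tau<\infty,
\]
where $g$ and $G$ are locally bounded Borel functions of $(\tau,\theta)$. They may depend on the prior in any way, but not on $y$. When $\E|AX|^4<\infty$, the class contains DPS with any bounded deterministic schedule, including early stopping. It also contains the moment-matched rule of \cite{finzi,boys},
\[
u^{\MM}_y=\Sigma A^\top(A\Sigma A^\top+\alpha^{-1}I)^{-1}(y-Am),
\]
which needs only the denoiser and its Jacobian. Let $\cD(u)=\E_y\KL(P^*_y\|Q_y)$ be the average path divergence of a rule. It bounds the average bias of the output.

\begin{theorem}\label{thm:mm}
For every prior and every affine rule $u$,
\begin{equation}\label{eq:pyth}
\cD(u)=\cD(u^{\MM})+\frac12\,\E\int|u_y-u_y^{\MM}|^2d\tau,
\end{equation}
where $\theta\sim P$ and $y=AX+\alpha^{-1/2}\xi$. If $\E|AX|^4<\infty$, the output of $u^{\MM}$ satisfies
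\begin{equation}\label{eq:mm}
\E_y\KL(\mu_y\|\nu_y^{\MM})\le\varepsilon_T+\min\Big\{\frac12\log\det\big(I+\alpha\Cov(AX)\big),\ \frac{\alpha^2}4\E\|K-\E K\|_F^2\Big\}.
\end{equation}
If the coordinates $X^{(i)}$ of $X$ are independent, the minimum is at most $\frac{5+2\sqrt6}{12}\alpha^2\sum_i|Ae_i|^4\,\E|X^{(i)}-\E X^{(i)}|^4$.
\end{theorem}

The proof is in Appendix~\ref{app:mm}. Moment matching replaces the second moment of $K$ in \eqref{eq:main} by its variance. For a product prior with bounded fourth moments and $|Ae_i|^2=O(k/d)$, the bound is $\varepsilon_T+O(\alpha^2k^2/d)$. At $T=\infty$, taking $u=0$ in \eqref{eq:pyth} shows that this rule is never worse on average than ignoring the data. The optimality in \eqref{eq:pyth} concerns the path divergence; we do not claim it for the output divergence.

\section{Instabilities of DPS at Low Temperature}\label{sec:low}

We return to a single fixed reward, with no average over measurements.

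\textbf{Instability of Reweighting.} The variance of the importance weight is $\int\omega^2d\nu-1$. The next result determines when such moments can be controlled without knowing the prior.

\begin{theorem}\label{thm:weights}
Let $T=\infty$.
\begin{enumerate}
\item[\textup{(i)}] Suppose $D$ lies in a ball of radius $r$ and $H_f\preceq\kappa I$ on $D$, with $\kappa\ge0$. Put $\Omega=\max_Df-\min_Df$. For every $A$ and every prior in $\Pri(D)$,
\[
\KL(\mu\|\nu)\le\Omega+\kappa r^2(\Omega+\log2).
\]
If $p>1$ and $(p-1)\kappa r^2<\pi^2/4$, then also
\[
\int\omega^p\,d\nu\le\frac{e^{p\Omega}}{\cos\big(r\sqrt{(p-1)\kappa}\big)} .
\]
\item[\textup{(ii)}] Let $k=1<d$, $A\ne0$, $D=[a_-,a_+]$ and $p\notin[0,1]$. Then $\sup_{\Pri(D)}\int\omega^pd\nu$ is finite if and only if the solution of
\begin{equation}\label{eq:ode}
w''+(p-1)(f''+f'^2)\,w=0
\end{equation}
with $w(a_-)=0$ and $w'(a_-)=1$ has no zero in $(a_-,a_+]$.
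\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:weights}, combines \eqref{eq:worst} with the classical link between exponential functionals and positive solutions of Schr\"odinger equations \cite{chungzhao}.

For $f(z)=\lambda z$ on $[-r,r]$ and $p>1$, the criterion in (ii) reads $(p-1)\lambda^2r^2<\pi^2/4$, so the threshold in (i) is optimal. In particular, the variance is unbounded over priors exactly when $|\lambda|r\ge\pi/2$. By contrast, the weights that turn \emph{unguided} samples into posterior samples never exceed $e^{2|\lambda|r}$.

\textbf{Doubling of the Precision.} By freezing the path in \eqref{eq:source}, the discussion in \cite{source} predicts that DPS replaces the precision $\alpha$ by $\alpha$ plus a term of order $\alpha^2$. As $\alpha\to\infty$, the correct value is $2\alpha$.

\begin{theorem}\label{thm:double}
Let $AA^\top=I_k$ and $\rho_*\propto e^{-\psi}$, where $\psi\in C^2$ and $\|\nabla^2\psi\|\le L$. Assume $\sup_{\tau\ge\tau_0,\theta}\|\Sigma(\tau,\theta)\|<\infty$. Fix $y$ and $T$. Almost every DPS run is regular, and as $\alpha\to\infty$ the law of $\sqrt\alpha\,(Ax-y)$ converges weakly to
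\[
\Nc(0,I_k)\ \text{ under }\mu_y,\qquad \Nc(0,\tfrac12I_k)\ \text{ under }\nu_y .
\]
The second convergence has rate $O(1/\alpha)$ in the Wasserstein distance $W_2$. In particular, $\liminf_{\alpha\to\infty}\KL(\mu_y\|\nu_y)\ge\frac k2(1-\log2)$.
\end{theorem}

The proof is in Appendix~\ref{app:double}. The assumptions hold for every compactly supported measure convolved with a nondegenerate isotropic Gaussian.

\appendix

\section{Girsanov Representation of the Guided Law}\label{app:girsanov}

\textbf{Change of coordinates.} Let $s=T-t$, $a=1/(2\sinh s)$ and $\theta=aY_t$. Then $d\tau=2a^2dt$ and $da=a\coth s\,dt$. Tweedie's formula reads $\nabla\log\rho_s(x)=a(\hat x_s(x)-e^sx)$, and $2ae^s=1+\coth s$. Since $J_s=a\Sigma$, the drift of \eqref{eq:dps} equals
\[
-Y_t\coth s+2a\big(m+\Sigma A^\top\nabla f(Am)\big).
\]
Hence $d\theta=2a^2(m+u)\,dt+\sqrt2\,a\,dB_t$. This is \eqref{eq:guided}, because $a^2=\tau(1+\tau)$. Also $\theta/\tau=e^sY_t$, so the outputs agree.

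\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
The factor $b$ is $\cF_{\tau_0}$-measurable, so under $bP$ the path solves \eqref{eq:guided} with zero guidance. Let $\sigma_n$ be the first time at which $\int|u|^2d\tau$ reaches $n$. By Novikov's criterion and Girsanov's theorem,
\[
b\,\exp\Big(\int^{\sigma_n}u\cdot dW-\frac12\int^{\sigma_n}|u|^2d\tau\Big)P
\]
is a probability measure under which the path solves \eqref{eq:guided} up to $\sigma_n$. An equation with unit diffusion and locally bounded drift has a unique law up to any stopping time before explosion, since Girsanov's theorem removes the drift on compact sets. The displayed measure therefore agrees with the law of \eqref{eq:guided} on the event $\{\text{no explosion},\ \sigma_n=\infty\}$. These events increase to the set of regular runs.
\end{proof}

In particular $Q\ll P$, so almost every regular run has an output.

We also use the following theorem \cite[Theorem~2.3]{kazamaki}. If a continuous martingale $U$ satisfies $\E[\qv U_\infty-\qv U_\sigma\mid\cF_\sigma]\le C$ for all stopping times $\sigma$, then $e^{U-\qv U/2}$ is a uniformly integrable martingale. The hypothesis holds whenever $U$ is the integral of a bounded process against a bounded martingale.

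\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

The proof has four steps. Step~1 proves the formula. Step~2 shows that $\cE_f(N)$ is nearly determined by the values of $N$ on a grid. Step~3 builds a prior whose Tweedie martingale nearly takes prescribed values on a grid. Step~4 passes to the limit.

\subsection{Step 1: The formula}

For DPS, \eqref{eq:sl} gives $u\cdot dW=\nabla f(M)\cdot dM$. The path of $M$ is continuous and converges, so
\[
\int|u|^2d\tau\le\sup_\tau|\nabla f(M_\tau)|^2\,\tr K<\infty\qquad P\text{-a.s.}
\]
Lemma~\ref{lem:girsanov} gives $Q=b\,\cE_f(M)P$. Conditioning on $X$ proves the first identity in \eqref{eq:formula}. Dividing by $d\mu/d\rho_*=e^{f(M_\infty)}/Z$ and using \eqref{eq:ito} proves the second. If $AX$ is bounded, Kazamaki's theorem gives $\E[\cE_f(M)\mid\cF_{\tau_0}]=1$, so $Q$ has mass one. This proves (i). The same theorem gives $\E\,\cE_f(N)=1$ for every $N\in\Mar(D)$.

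\subsection{Step 2: Discretization of the exponential}

In the rest of this appendix, $C$ depends only on $f$ and $D$. For $z_0,\dots,z_n\in D$, put
\[
\ell(z_0,\dots,z_n)=\sum_{j=1}^n\big(a_j-\tfrac12a_j^2\big),\qquad a_j=\nabla f(z_{j-1})\cdot(z_j-z_{j-1}).
\]
This function is $C$-Lipschitz in each variable.

\begin{lemma}\label{lem:grid}
Let $N\in\Mar(D)$ and $0=t_0<\dots<t_n=\infty$. Put $\Delta_j=N_{t_j}-N_{t_{j-1}}$ and $\delta=\sum_j\E|\Delta_j|^4$. Then
\[
\E\big|\log\cE_f(N)-\ell(N_{t_0},\dots,N_{t_n})\big|\le C\sqrt\delta .
\]
For each $N$, there are grids with $\delta$ arbitrarily small.
\end{lemma}

\begin{proof}
Let $U'$ be the stochastic integral against $N$ whose integrand is $\nabla f(N_{t_{j-1}})$ on $(t_{j-1},t_j]$. Then $U'_\infty=\sum_ja_j$, with $a_j$ evaluated at the grid values. Let $S_j$ be the increment of $\tr\qv N$ on this interval, and let $O_j$ be the supremum of $|N_t-N_{t_{j-1}}|$ there. The inequalities of Doob and of Burkholder, Davis and Gundy give $\E O_j^4+\E S_j^2\le C\,\E|\Delta_j|^4$. Since $\nabla f$ is Lipschitz on $D$,
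\[
\E(U_\infty-U'_\infty)^2\le C\sum_j\E[O_j^2S_j]\le C\delta .
\]
Both $U_\infty$ and $U'_\infty$ have $L^2$ norm at most $C$. The Kunita--Watanabe inequality therefore gives
\[
\E|\qv U_\infty-\qv{U'}_\infty|=\E|\qv{U-U',U+U'}_\infty|\le C\sqrt\delta .
\]
Finally, the variables $a_j^2-(\qv{U'}_{t_j}-\qv{U'}_{t_{j-1}})$ are martingale differences with second moments at most $C\,\E|\Delta_j|^4$. Thus $\E|\sum_ja_j^2-\qv{U'}_\infty|\le C\sqrt\delta$. The three estimates prove the bound.

For the last claim, use $\delta\le\|\max_j|\Delta_j|^2\|_2\,\|\sum_j|\Delta_j|^2\|_2$. The second factor is bounded independently of the grid, by Burkholder's inequality. The first tends to zero with the mesh in the compact interval $[0,\infty]$, because $N$ is bounded and continuous there.
\end{proof}

\subsection{Step 3: Encoding the path in one coordinate}

Fix $N\in\Mar(D)$ and $\epsilon\in(0,1)$, and choose a grid with $\delta\le\epsilon$. Partition $D$ into finitely many Borel cells of diameter at most $\epsilon/n$, labelled by distinct integers. Let $q_j$ be the label of the cell containing $N_{t_j}$, and put $q=(q_1,\dots,q_n)$. For $0\le j\le n$, define
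\[
\widetilde N_j=\E[N_\infty\mid q_1,\dots,q_j]=\E[N_{t_j}\mid q_1,\dots,q_j].
\]
Then $\widetilde N_j\in D$ and $|\widetilde N_j-N_{t_j}|\le\epsilon/n$.

Let $A^+$ be a right inverse of $A$, and let $v_0$ be a unit vector in $\ker A$. For $\Lambda>1$, set
\[
X^\epsilon=x(q)=A^+\widetilde N_n+v_0\sum_{i=1}^n\Lambda^{2(n-i)+2}q_i .
\]
Then $AX^\epsilon=\widetilde N_n$, and $q\mapsto x(q)$ is injective for large $\Lambda$. Take a Brownian motion $B$ independent of $N$. Let $M^\epsilon$ be the Tweedie martingale of $\theta_\tau=\tau X^\epsilon+B_\tau$, in the filtration of $\theta$. Define a second grid by
\[
\tau_0=0,\qquad \sqrt{\tau_j}=\Lambda^{-2(n-j)-1}\quad(0<j<n),\qquad \tau_n=\infty .
\]

We claim that $M^\epsilon_{\tau_j}\to\widetilde N_j$ in $L^4$ as $\Lambda\to\infty$. For $j=0$ and $j=n$ the two are equal. Otherwise, put $\zeta=B_{\tau_j}/\sqrt{\tau_j}$, a standard Gaussian independent of $q$. By Bayes' rule, the posterior weight of a label sequence $q'$ at time $\tau_j$ is proportional to
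\[
\mathbb P(q=q')\,\exp\big(\zeta\cdot v-\tfrac12|v|^2\big),
\]
where
\[
v=\sqrt{\tau_j}\,\big(x(q')-x(q)\big)=v_0\sum_{i\le j}\Lambda^{2(j-i)+1}(q_i'-q_i)+O(\Lambda^{-1}).
\]
If $q'$ agrees with $q$ in its first $j$ entries, then $v\to0$. If not, the first differing entry dominates the sum and $|v|\to\infty$. For each fixed $(q,\zeta)$, the posterior therefore converges to the conditional law of $q$ given its first $j$ entries. The law of $(q,\zeta)$ does not depend on $\Lambda$, so bounded convergence proves the claim.

Fix $\Lambda$ so large that $x(\cdot)$ is injective and
\begin{equation}\label{eq:close}
\|M^\epsilon_{\tau_j}-N_{t_j}\|_4\le2\epsilon/n\qquad(0\le j\le n).
\end{equation}
None of these choices depends on $f$.

\subsection{Step 4: Passage to the limit}

By \eqref{eq:close},
\[
\sum_j\E|M^\epsilon_{\tau_j}-M^\epsilon_{\tau_{j-1}}|^4\le8\epsilon+8n(4\epsilon/n)^4\le C\epsilon .
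\]
Apply Lemma~\ref{lem:grid} to $M^\epsilon$ and to $N$, each with its own grid and filtration. Put $F^\epsilon=\exp\ell(\widetilde N_0,\dots,\widetilde N_n)$. Using \eqref{eq:close} and the Lipschitz property of $\ell$, we obtain
\[
\E|\log\cE_f(M^\epsilon)-\log\cE_f(N)|+\E|\log F^\epsilon-\log\cE_f(N)|\le C\sqrt\epsilon .
\]
Thus $\cE_f(M^\epsilon)$ and $F^\epsilon$ converge to $\cE_f(N)$ in probability. The first convergence also holds in $L^1$ by Scheff\'e's lemma, since all the exponentials $\cE_f$ have mean one. Because $F^\epsilon$ is a function of $X^\epsilon$, for every $h>0$ we have
\[
\big\|\E[\cE_f(M^\epsilon)\mid X^\epsilon]-\cE_f(N)\big\|_1\le\|\cE_f(M^\epsilon)-F^\epsilon\wedge h\|_1+\|F^\epsilon\wedge h-\cE_f(N)\|_1 .
\]
The right side tends to $2\,\E(\cE_f(N)-h)_+$. Letting $h\to\infty$ and using (i) proves (ii).

For (iii), let $\rho_*\in\Pri(D)$. Then $M\in\Mar(D)$ and $\omega(X)=\E_Q[\cL_f(M)/\cE_f(M)\mid X]$. Jensen's inequality gives, for any $A$,
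\begin{equation}\label{eq:dp}
\int\phi(\omega)\,d\nu\le\E_P\big[\cE_f(M)\,\phi\big(\cL_f(M)/\cE_f(M)\big)\big].
\end{equation}
Conversely, for the priors of (ii), the densities of the posterior and of $\nu^\epsilon$ with respect to $\rho^\epsilon$, evaluated at $X^\epsilon$, converge in probability to $\cL_f(N)$ and $\cE_f(N)$. Both limits are positive, and $\phi$ is continuous and nonnegative. Fatou's lemma gives the reverse inequality in \eqref{eq:worst}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Step 1: Two martingale computations}

In the next two lemmas, $N$ is an $L^4$-bounded continuous martingale in $\R^k$, and $K=\qv N_\infty$.

\begin{lemma}\label{lem:identity}
Let $y=N_\infty+\alpha^{-1/2}\xi$, with $\xi$ an independent standard Gaussian. Then
\[
\cJ(N)\coloneqq\E\log\frac{\cL_{f_y}(N)}{\cE_{f_y}(N)}=I(N_\infty;y)-\frac\alpha2\E\tr K+\frac{\alpha^2}4\E\|K\|_F^2 .
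\]
Here $\cL_{f_y}$ and $\cE_{f_y}$ are formed for fixed $y$ and then evaluated at the random $y$.
\end{lemma}

\begin{proof}
By definition, $\E\log\cL_{f_y}(N)=I(N_\infty;y)$. In \eqref{eq:ito}, we have
\[
\E[f_y(N_\infty)-f_y(N_0)]=\tfrac\alpha2\E|N_\infty-N_0|^2=\tfrac\alpha2\E\tr K .
\]
The average of $H_{f_y}(N_t)=-\alpha I+\alpha^2(y-N_t)(y-N_t)^\top$ over $\xi$ is $\alpha^2(N_\infty-N_t)(N_\infty-N_t)^\top$. This process has the same optional projection as $\alpha^2(K-\qv N_t)$. Hence
\[
\E\,\Gamma_{f_y}(N)=\frac{\alpha^2}2\E\int\tr\big((K-\qv N_t)\,d\qv N_t\big)=\frac{\alpha^2}4\E\|K\|_F^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moments}
We have $\E(\tr K)^2\le\frac{5+2\sqrt6}3\E|N_\infty|^4$. If $|N_\infty|\le r$, then $\E(\tr K)^2\le\frac53r^4$. Equality holds in the latter bound for a scalar Brownian motion started at $0$ and stopped at $\pm r$.
\end{lemma}

\begin{proof}
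Put $S=|N_0|^2+\tr\qv N$, so that $\tr K\le S_\infty$ and $\E S_\infty=\E|N_\infty|^2$. Let $\Psi=|N|^4-6|N|^2S+3S^2$. By It\^o's formula, the finite variation part of $d\Psi$ is
\[
4\big(N^\top d\qv N\,N-|N|^2dS\big)\le0 .
\]
Also $\Psi_0=-2|N_0|^4\le0$, and $\sup|\Psi|$ is integrable by the Doob and Burkholder--Davis--Gundy inequalities. Therefore
\begin{equation}\label{eq:hermite}
3\,\E S_\infty^2\le6\,\E[|N_\infty|^2S_\infty]-\E|N_\infty|^4,
\end{equation}
with equality if $k=1$ and $N_0=0$.

Write $a^2=\E|N_\infty|^4$ and $h^2=\E S_\infty^2$. Cauchy--Schwarz gives $3h^2\le6ah-a^2$, so $h\le(1+\sqrt{2/3})\,a$. This is the first bound. If $|N_\infty|\le r$, the right side of \eqref{eq:hermite} is at most $\E[6r^2|N_\infty|^2-|N_\infty|^4]\le5r^4$. For the stopped Brownian motion, each step is an equality.
\end{proof}

\subsection{Step 2: Upper bounds}

For fixed $y$, we have $1/\omega(X)=\E_{P_y^*}[dQ_y/dP_y^*\mid X]$. Jensen's inequality gives $\KL(\mu_y\|\nu_y)\le\KL(P_y^*\|Q_y)$. If $\theta\sim P$ and $y=AX+\alpha^{-1/2}\xi$, the conditional law of $\theta$ given $y$ is $P_y^*$. Hence
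\[
\cB\le\E\log\frac{\cL_{f_y}(M)}{b\,\cE_{f_y}(M)}=\KL(\rho_T\|\gamma)+\cJ(M).
\]
By Lemma~\ref{lem:identity}, this is the first inequality in \eqref{eq:main}.

Since $y$ and $X_T$ are independent given $X$, we have $I(X;y)\le I(X;X_T)+I(X;y\mid X_T)$. Moreover,
\[
\KL(\rho_T\|\gamma)+I(X;X_T)=\E\,\KL\big(\Nc(e^{-T}X,(1-e^{-2T})I)\,\|\,\gamma\big)=\varepsilon_T .
\]
Given $X_T$, the covariance of $AX$ is $V_0$. Gaussians maximize entropy for a given covariance, so
\begin{equation}\label{eq:info}
\KL(\rho_T\|\gamma)+I(X;y)\le\varepsilon_T+\tfrac12\E\log\det(I+\alpha V_0).
\end{equation}
For $T=\infty$ the same inequality holds with no conditioning. Its last term is at most $\frac\alpha2\E\tr V_0=\frac\alpha2\E\tr K$, which completes \eqref{eq:main}. To obtain \eqref{eq:constants}, use $\|K\|_F\le\tr K$ and apply Lemma~\ref{lem:moments} to $M-z$, where $z$ is $\E AX$ or the center of the ball.

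\subsection{Step 3: Optimality of the constants}

For $N\in\Mar(D)$, the priors of Theorem~\ref{thm:range}(ii) satisfy
\begin{equation}\label{eq:transfer}
\liminf_{\epsilon\to0}\cB(\rho^\epsilon)\ge\cJ(N).
\end{equation}
Indeed, the same priors work for every $y$. Fatou's lemma with $\phi(t)=t\log t-t+1$ gives
\[
\liminf_{\epsilon\to0}\KL(\mu^\epsilon_y\|\nu^\epsilon_y)\ge\E\big[\cL_{f_y}(N)\log(\cL_{f_y}(N)/\cE_{f_y}(N))\big]
\]
for each fixed $y$. The density of $AX^\epsilon+\alpha^{-1/2}\xi$ converges pointwise to that of $N_\infty+\alpha^{-1/2}\xi$. A second application of Fatou's lemma, in $y$, proves \eqref{eq:transfer}.

\textbf{The constant $5/12$.} Let $N$ be a Brownian motion along a diameter of $D$, started at the center and stopped at the boundary. Lemmas~\ref{lem:identity} and~\ref{lem:moments} give
\[
\cJ(N)=I(N_\infty;y)-\tfrac12\beta+\tfrac5{12}\beta^2 .
\]
The information is nonnegative. By the I-MMSE identity \cite{gsv}, it also equals $\frac12\int_0^\beta(1-\E m_\tau^2)\,d\tau$, where $m_\tau$ is the Tweedie martingale of the uniform law on $\{\pm1\}$. For that law $\Sigma\le1$, so \eqref{eq:sl} gives $\E m_\tau^2\le\tau$. Thus $I(N_\infty;y)\ge\frac12\beta-\frac14\beta^2$. Both lower bounds in (ii) follow.

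\textbf{The constant $(5+2\sqrt6)/12$.} We use a square-root boundary, as in \cite{shepp,davis}. Let $z>0$ satisfy $z^2=3-\sqrt6$, so that $z^4-6z^2+3=0$ and $z^{-4}=(5+2\sqrt6)/3$. For a scalar Brownian motion $B$, let $\sigma=\inf\{t:|B_t|=z\sqrt{1+t}\}$.

We claim that $\E\sigma^2=\infty$. Up to time $\sigma$, the martingale $B_t^4-6B_t^2(1+t)+3(1+t)^2$ is bounded by a multiple of $(1+\sigma)^2$. It starts at $3$ and vanishes at $\sigma$. If $\E\sigma^2$ were finite, optional stopping would give $3=0$.

The martingale $N_t=B_{t\wedge\sigma\wedge n}$, placed on a line in $\R^k$, is bounded. It satisfies
\[
\frac{\E\|K\|_F^2}{\E|N_\infty|^4}\ge\frac{\E(\sigma\wedge n)^2}{z^4\,\E(1+\sigma\wedge n)^2}\longrightarrow z^{-4}\qquad(n\to\infty).
\]
For fixed $n$, we have $\cJ(N)/\alpha^2\to\frac14\E\|K\|_F^2$ as $\alpha\to\infty$. Also $\E|AX^\epsilon-\E AX^\epsilon|^4\to\E|N_\infty|^4$. Choosing first $n$, then $\alpha$, then $\epsilon$ in \eqref{eq:transfer} completes (ii).

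\subsection{Step 4: Gaussian priors}

Rescale $A$ so that $\Var(AX)=1$ and $\alpha=\beta$. For a Gaussian prior $\Sigma$ is deterministic, so $K=1$, and \eqref{eq:main} gives the upper bound in (iii). This bound equals $\cJ(N)$ for a standard Brownian motion $N$ on $[0,1]$.

For the lower bound, take $d=n$, the prior $\Nc(0,\mathrm{diag}(\Lambda^{-j})_{j\le n})$, and $A=n^{-1/2}(\Lambda^{j/2})_{j\le n}$. The conditional means of the standardized coordinates are independent Gaussian martingales with variances $v_j(\tau)=\tau/(\Lambda^j+\tau)$. We may therefore realize $(X,M)$ as
\[
X^{(j)}=\Lambda^{-j/2}B^j_1,\qquad M_\tau=n^{-1/2}\sum_jB^j_{v_j(\tau)},\qquad B^j_v=\sqrt n\,\big(N_{(j-1+v)/n}-N_{(j-1)/n}\big).
\]
Then $AX=N_1$, and $X$ generates the same $\sigma$-algebra as $(N_{j/n})_{j\le n}$. In the clock $t=\frac1n\sum_jv_j(\tau)$, the process $M$ is a standard Brownian motion on $[0,1]$.

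At each $\tau$, the $v_j$ decrease in $j$, and all but at most one lie within $\Lambda^{-1/2}$ of $\{0,1\}$. As $\Lambda\to\infty$, it follows that $v_j\to\min\{1,(nt-j+1)_+\}$ uniformly in $t$. Hence $M\to N$ uniformly in this clock. Choose $\Lambda=\Lambda_n$ so that this convergence holds in probability along $n=2,4,8,\dots$.

For a martingale with bracket $t$, \eqref{eq:ito} shows that $\cE_{f_y}$ is a continuous function of the path. It has mean one, being the density of an Ornstein--Uhlenbeck law with respect to Wiener measure. Thus $\cE_{f_y}(M)\to\cE_{f_y}(N)$ in $L^1$ for every $y$. By martingale convergence along the dyadic grids, also $\E[\cE_{f_y}(M)\mid X]\to\cE_{f_y}(N)$ in $L^1$. The proof of \eqref{eq:transfer} now gives $\liminf\cB\ge\cJ(N)$. \qed

\section{Proof of Theorem~\ref{thm:mm}}\label{app:mm}

The path of $M$ is almost surely bounded, so Lemma~\ref{lem:girsanov} applies to $u_y$ for each $y$. It gives
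\[
\cD(u)=\KL(\rho_T\|\gamma)+I(X;y)-\E\int u_y\cdot dW+\frac12\E\int|u_y|^2d\tau,
\]
where
\[
\int u_y\cdot dW=\int(g-GM)\cdot dW+y\cdot\int G^\top dW .
\]
Since $\Xi\succeq\alpha^{-1}I$, we have $\E\int\|G\|_F^2\,d\tau<\infty$. Doob's inequality and Cauchy--Schwarz then give $\E(\int|g-GM|^2d\tau)^{1/2}<\infty$, so the first term has mean zero. By the It\^o isometry, the second has mean
\[
\E\Big[M_\infty\cdot\int G^\top dW\Big]=\E\int\tr(A\Sigma G)\,d\tau .
\]
Given $\cF_\tau$, the vector $y-M_\tau$ has mean zero and covariance $\Xi$. Thus $\E|u_y|^2=\E[|g|^2+\tr(G\Xi G^\top)]$.

Put $G_*=\Sigma A^\top\Xi^{-1}$. This choice is admissible, because
\[
\Theta\coloneqq\E\int\tr(G_*\Xi G_*^\top)\,d\tau=\E\int\tr(\Xi^{-1}d\qv M)\le\alpha\,\E\tr K .
\]
Completing the square,
\[
\cD(u)=\KL(\rho_T\|\gamma)+I(X;y)-\frac\Theta2+\frac12\E\int\Big(|g|^2+\tr\big((G-G_*)\Xi(G-G_*)^\top\big)\Big)d\tau .
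\]
This proves \eqref{eq:pyth}.

Let $\Phi(V)=\log\det(I+\alpha V)$. By \eqref{eq:info},
\[
\cD(u^{\MM})\le\varepsilon_T+\tfrac12\big(\E\Phi(V_0)-\Theta\big).
\]
The function $\Phi$ is concave and increasing, $\E V_0\preceq\Cov(AX)$, and $\Theta\ge0$. This gives the first bound in \eqref{eq:mm}.

For the second, note that $V_\tau=\E[K\mid\cF_\tau]-\qv M_\tau$ is continuous and $V_\infty=0$. On positive semidefinite matrices, $\nabla\Phi=\Xi^{-1}$ is bounded and
\[
\nabla^2\Phi[H,H]=-\|\Xi^{-1/2}H\Xi^{-1/2}\|_F^2\ge-\alpha^2\|H\|_F^2 .
\]
It\^o's formula therefore gives
\[
0=\E\Phi(V_\infty)\ge\E\Phi(V_0)-\Theta-\frac{\alpha^2}2\E\big\|K-\E[K\mid\cF_{\tau_0}]\big\|_F^2 .
\]
The last expectation is at most $\E\|K-\E K\|_F^2$, which proves \eqref{eq:mm}.

For a product prior, $K=\sum_iS_i\,(Ae_i)(Ae_i)^\top$, where the $S_i$ are the independent total brackets of the coordinates of $m$. Hence $\E\|K-\E K\|_F^2=\sum_i|Ae_i|^4\Var S_i$. Apply Lemma~\ref{lem:moments} to each centered coordinate. \qed

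\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

Let $N\in\Mar(D)$ and $Z=\E e^{f(N_\infty)}$. By \eqref{eq:ito},
\begin{equation}\label{eq:power}
\cE_f\,(\cL_f/\cE_f)^p=\cL_f\,\big(e^{f(N_0)}/Z\big)^{p-1}e^{(p-1)\Gamma_f},
\end{equation}
and both $\cL_f$ and $e^{f(N_0)}/Z$ lie in $[e^{-\Omega},e^\Omega]$.

\textbf{Part (i).} Let $z_0$ be the center of the ball, let $0\le a<\pi/(2r)$, and put $w(z)=\cos(a|z-z_0|)$. The radial eigenvalue of $\nabla^2w$ is $-a^2w$. On the ball, the tangential eigenvalues are no larger, because $\tan t\ge t$ on $[0,\pi/2)$. Thus $w(M)\exp(\frac{a^2}2\tr\qv M)$ is a positive local supermartingale, and
\begin{equation}\label{eq:cos}
\E_P\exp\big(\tfrac{a^2}2\tr K\big)\le1/\cos(ar).
\end{equation}
Since $\Gamma_f(M)\le\frac\kappa2\tr K$, the moment bound follows from \eqref{eq:dp}, \eqref{eq:power} and \eqref{eq:cos} with $a^2=(p-1)\kappa$.

Next, $\KL(\mu\|\nu)\le\KL(P^*\|Q)\le\Omega+\frac\kappa2\E_{P^*}\tr K$. The entropy inequality and \eqref{eq:cos} with $a=1/r$ give
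\[
\frac{\E_{P^*}\tr K}{2r^2}\le\KL(P^*\|P)+\log\frac1{\cos1}\le\Omega+\log2 .
\]

\textbf{Part (ii).} The function $t^p$ is convex. By \eqref{eq:worst} and \eqref{eq:power}, the supremum over priors is finite if and only if $\sup_{N\in\Mar(D)}\E e^{(p-1)\Gamma_f(N)}$ is finite. Suppose $w$ solves \eqref{eq:ode} and is positive on the range of $N$. By It\^o's formula,
\begin{equation}\label{eq:gauge}
\frac{w(N_t)}{w(N_0)}\exp\Big(\frac{p-1}2\int_0^tH_f(N)\,d\qv N\Big)
\end{equation}
is the stochastic exponential of $\int(w'/w)(N)\,dN$.

Suppose the solution in the statement has no zero in $(a_-,a_+]$. Add a small positive multiple of the solution with initial data $(1,0)$. This gives a solution $w$ that is positive on all of $D$. Then \eqref{eq:gauge} is a supermartingale, so $\E e^{(p-1)\Gamma_f(N)}\le\max_Dw/\min_Dw$ for every $N$.

Suppose instead that the solution $w$ in the statement has a first zero $a'\in(a_-,a_+]$. Fix $z_0\in(a_-,a')$ and $0<\epsilon<w(z_0)$. Let $N$ be a Brownian motion started at $z_0$ and stopped when $w(N)=\epsilon$. Then $N\in\Mar(D)$ and $(w'/w)(N)$ is bounded. By Kazamaki's theorem, \eqref{eq:gauge} is uniformly integrable. Hence $\E e^{(p-1)\Gamma_f(N)}=w(z_0)/\epsilon$, which is unbounded as $\epsilon\to0$. \qed

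\section{Proof of Theorem~\ref{thm:double}}\label{app:double}

Constants in this proof do not depend on $\alpha$.

\textbf{The covariance.} Let $\tau_1=\max\{\tau_0,2L\}$. If a potential has Hessian between $aI$ and $a'I$, with $a>0$, the covariance of the corresponding measure lies between $I/a'$ and $I/a$. These are the Cram\'er--Rao and Brascamp--Lieb \cite{bl} inequalities. For $\tau\ge\tau_1$ they give $(\tau+L)^{-1}I\preceq\Sigma\preceq(\tau-L)^{-1}I$, and hence
\begin{equation}\label{eq:cov}
\Sigma^2\succeq\tfrac49\tau^{-2}I,\qquad\|\Sigma-\tau^{-1}I\|\le2L\tau^{-2},\qquad\|\Sigma^2-\tau^{-2}I\|\le6L\tau^{-3}.
\end{equation}
In particular, $\int_{\tau_0}^\infty\sup_\theta\|\Sigma\|^2d\tau<\infty$.

\textbf{The sampler.} Since $\nabla_\theta m=\Sigma$ is bounded, the drift in \eqref{eq:guided} has linear growth and there is no explosion. The identity $dm=\Sigma(d\theta-m\,d\tau)$ is It\^o's formula for the function $m$, so it also holds along guided paths. The residual $z_\tau=\sqrt\alpha\,(Am-y)$ therefore solves
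\[
dz=-\alpha A\Sigma^2A^\top z\,d\tau+\sqrt\alpha\,A\Sigma\,dB .
\]
The drift does not increase $|z|^2$, so $\sup_\tau\E|z_\tau|^2\le C\alpha$. It follows that $\E\int|u|^2d\tau<\infty$, and almost every run is regular. By Lemma~\ref{lem:girsanov} and \eqref{eq:sl}, $z_\tau$ converges to $\sqrt\alpha\,(Ax-y)$, where $x$ is the output.

On $[\tau_1,\infty)$, compare $z$ with the solution of
\[
d\tilde z=-\alpha\tau^{-2}\tilde z\,d\tau+\sqrt\alpha\,\tau^{-1}A\,dB,
\]
started from an independent $\Nc(0,\frac12I_k)$ variable. Since $AA^\top=I_k$, this is a stationary Ornstein--Uhlenbeck process run for the finite time $\alpha/\tau_1$. Its limit thus has law $\Nc(0,\frac12I_k)$. By \eqref{eq:cov}, the function $\delta(\tau)=\E|z_\tau-\tilde z_\tau|^2$ satisfies
\begin{align*}
\delta'&\le-\tfrac89\alpha\tau^{-2}\delta+12\alpha L\tau^{-3}\sqrt{k\delta/2}+4\alpha kL^2\tau^{-4}\\
&\le-\tfrac49\alpha\tau^{-2}\delta+45\,\alpha kL^2\tau^{-4}.
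\end{align*}
Gr\"onwall's inequality and the substitution $v=1/\tau$ give
\[
\limsup_{\tau\to\infty}\delta(\tau)\le C(1+\alpha)\,e^{-4\alpha/(9\tau_1)}+45\,\alpha kL^2\int_0^\infty v^2e^{-4\alpha v/9}\,dv=O(\alpha^{-2}).
\]
Fatou's lemma yields the $W_2$ bound.

\textbf{The posterior.} The prior density of $AX$ is proportional to $h(z)=\int_{\ker A}e^{-\psi(A^\top z+v)}\,dv>0$. By H\"older's inequality, $\log h(z)+\frac L2|z|^2$ is convex. It is finite almost everywhere, hence finite and continuous everywhere. Under $\mu_y$, the rescaled residual has density proportional to $h(y+\zeta/\sqrt\alpha)\,e^{-|\zeta|^2/2}$. The region $|\zeta|>\sqrt\alpha$ contributes $O(\alpha^{k/2}e^{-\alpha/2})$ to its integral, and dominated convergence applies on the complement. This gives the limit $\Nc(0,I_k)$.

Finally, data processing and weak lower semicontinuity give
\[
\liminf_{\alpha\to\infty}\KL(\mu_y\|\nu_y)\ge\KL\big(\Nc(0,I_k)\,\|\,\Nc(0,\tfrac12I_k)\big)=\tfrac k2(1-\log2).
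\]
This completes the proof. \qed

\end{document}
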